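\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\real}{\mathbb{R}}
\newcommand{\complex}{\mathbb{C}}
\newcommand{\sym}{\mathbb{S}}
\newcommand{\ima}{\operatorname{im}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\def\gA{\mathcal{A}}\def\gC{\mathcal{C}}\def\gE{\mathcal{E}}\def\gG{\mathcal{G}}
\def\gI{\mathcal{I}}\def\gK{\mathcal{K}}\def\gL{\mathcal{L}}\def\gM{\mathcal{M}}
\def\gN{\mathcal{N}}\def\gO{\mathcal{O}}\def\gP{\mathcal{P}}\def\gR{\mathcal{R}}
\def\gS{\mathcal{S}}\def\gT{\mathcal{T}}\def\gU{\mathcal{U}}\def\gV{\mathcal{V}}
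\def\gZ{\mathcal{Z}}

\title{Maximal coincidence subspaces and order reduction for\\ Constrained Generalised Riccati Difference Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the constrained generalised Riccati difference equation of order $n$ with constant coefficients, arbitrary symmetric weights and, possibly, multiplicative noise. A linear recursion on subspaces, which stops within $n$ steps, decides whether solutions of a given length exist. When they do, it yields for each $k$ the largest subspace along which all solutions coincide after $k$ steps. Deflating this subspace gives a reduced equation, and no solution of the algebraic equation is needed. This strengthens results of Ferrante and Ntogramatzidis on noise-free problems with semidefinite weights.

Along a single solution of infinite length, further directions may become constant. Without noise we find all of them, and we compute the order that remains for almost every terminal condition. With noise, when infinite solutions exist and $n\ge2$, all such directions settle within $n(n+1)/2-1$ steps for almost every terminal condition. This bound is sharp, and in general no bound holds for all terminal conditions.
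\end{abstract}

\section{Introduction}

Consider a discrete-time linear system with multiplicative noise,
\begin{equation}\label{sys}
x_{t+1}=\sum_{i=1}^p w_{i,t}\,(A_i\,x_t+B_i\,u_t),
\end{equation}
where $A_i\in\real^{n\times n}$, $B_i\in\real^{n\times m}$, and the random vectors $w_t=(w_{1,t},\dots,w_{p,t})$ are independent and satisfy $\mathbb{E}[w_tw_t^\top]=I_p$. A deterministic system corresponds to $p=1$ and $w_{1,t}=1$, and in that case we write $A,B$ for $A_1,B_1$. The finite-horizon Linear Quadratic (LQ) problem for (\ref{sys}) has the performance index
\[
\mathbb{E}\left[\sum_{t=0}^{T-1}\mat{x_t\\ u_t}^\top\Pi\mat{x_t\\ u_t}+x_T^\top P\,x_T\right],
\qquad \Pi=\mat{Q&S\\ S^\top&R}.
\]
The Popov matrix $\Pi$ and the terminal weight $P$ are only assumed to be symmetric. We denote by $\Sigma$ the data $(A_i,B_i,\Pi)$ and by $\sym^n$ the space of real symmetric $n\times n$ matrices. With $E_i=[\,A_i\;\;B_i\,]$ and $X\in\sym^n$, let
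\[
\Pi_X=\mat{Q_X&S_X\\ S_X^\top&R_X}=\Pi+\sum_{i=1}^pE_i^\top XE_i,
\qquad
\gR(X)=Q_X-S_XR_X^\dagger S_X^\top ,
\]
where $\dagger$ is the Moore--Penrose inverse. We count time backwards from the end of the horizon, $k=T-t$. Dynamic programming then leads to the Constrained Generalised Riccati Difference Equation CGRDE($\Sigma$)
\begin{equation}\label{grde}
X_0=P,\qquad X_{k+1}=\gR(X_k),\qquad \ker R_{X_k}\subseteq\ker S_{X_k}\qquad(0\le k<T).
\end{equation}
A sequence satisfying (\ref{grde}) is a \emph{solution of length} $T$, where $T=\infty$ is allowed. The constant solutions are those of the Constrained Generalised Discrete Algebraic Riccati Equation CGDARE($\Sigma$). The kernel constraint holds automatically if $\Pi\ge0$ and $P\ge0$. An indefinite minimisation problem also requires $R_{X_k}\ge0$, see \cite{ACZ}, whereas in zero-sum games $R_{X_k}$ is indefinite. We impose no condition on its inertia.

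Our starting point is the work of Ferrante and Ntogramatzidis \cite{FN}, which extends \cite{FW}. Suppose that $p=1$, that $\Pi\ge0$ and $P\ge0$, and that CGDARE($\Sigma$) has a solution $X$, with closed-loop matrix $A_X$. Theorems 4.1 and 5.1 of \cite{FN} show that all solutions of CGDARE($\Sigma$) coincide along $\ker A_X^n$, and that $X_k$ coincides with them along this subspace after at most $n$ steps. The order of (\ref{grde}) can therefore be lowered by $\dim\ker A_X^n$.

The purpose of this paper is to remove these hypotheses and to replace the sufficient subspace $\ker A_X^n$ with the exact one. Throughout, a \emph{reduction to order} $q$ is a representation
\begin{equation}\label{rep}
X_k=Y+F^\top\Phi_kF,\qquad F\in\real^{q\times n},\quad \Phi_k\in\sym^q,
\end{equation}
with $Y$ and $F$ constant, and minimality always refers to such representations. We prove the following.

\begin{enumerate}
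\item For every $\Sigma$, an explicit chain of subspaces, stationary after $\nu\le n$ steps, decides whether (\ref{grde}) has a solution of length $k$ for some $P$. If so, it gives the largest subspace along which all solutions coincide at step $k$ (Theorem~\ref{main}). If solutions of length $\nu$ exist, it yields a reduced equation whose order $r$ is minimal among reductions that do not depend on $P$ (Theorem~\ref{red}).
\item Let $p=1$. The smallest order to which a given infinite solution can eventually be reduced is the rank of the observability matrix of $(X_{\nu+1}-X_\nu,\,A_{X_\nu})$, and this reduction is valid from step $\nu$. The order is at most
\[
\min\{r,\ \rank(H-I),\ \rank(H+I)\}
\]
for an explicit symplectic matrix $H$, with equality for almost every $P$ (Theorem~\ref{single}).
\item Let $p$ be arbitrary, let $n\ge2$, and suppose that infinite solutions exist. For almost every $P$, each direction along which $X_k$ is eventually constant is constant from step $n(n+1)/2-1$. For monotone solutions with $\Pi\ge0$ and $P\ge0$, the bound is $n$. Both bounds are sharp, and there are data for which no bound is valid for all $P>0$ (Theorem~\ref{settle}).
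\end{enumerate}

Directions along which a deterministic Riccati recursion forgets its boundary condition are classically called \emph{constant directions} \cite{BRS,Rap,GK}. The closest result is due to Clements and Anderson \cite{CA}. They characterised these directions for the general deterministic minimisation problem and removed all of them by successive changes of state and input coordinates. For such problems, the maximal subspace and its removal in item 1 are therefore another form of their result. The contribution of item 1 is the treatment of noise and of arbitrary inertia, together with the solvability test. Item 2 goes further in the deterministic semidefinite case too, since it applies to equations that have no constant directions left (Example~\ref{walk}).

For the algebraic equation with $p=1$ and $\Pi\ge0$, an iterative reduction to a standard Riccati equation or to a Stein equation is given in \cite{NF}. Ackermann and Reis \cite{AR} deflate singular inputs in a continuous-time stochastic Kalman--Yakubovich--Popov inequality; their problem is algebraic and their argument relies on semidefiniteness. Our chain is modelled on the Wong sequences of a matrix pencil \cite{Wong}, whose isotropic versions were used by Poloni and Reis \cite{PR} to deflate Lur'e equations. The use of an increment $X_{k+1}-X_k$ in item 2 is in the spirit of the Chandrasekhar recursions \cite{MSK}, and it is known that solutions of Riccati differential equations evolve in Krylov subspaces \cite{BBH,KM}. What item 2 adds is minimality, the step from which the reduction holds for singular data, and the exact generic order.

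\section{The generalised Riccati map}

We start with two properties of the map $\gR$. Call $X\in\sym^n$ \emph{admissible} if $\ker R_X\subseteq\ker S_X$, and set
\[
K_X=R_X^\dagger S_X^\top,\qquad A_{i,X}=A_i-B_iK_X .
\]
When $p=1$ we write $A_X$ for $A_{1,X}$. A pair $(x,u)$ stands for the column vector obtained by stacking $x$ and $u$, and $q_X(x,u)=(x,u)^\top\Pi_X(x,u)$. Empty matrices are allowed, and the $0\times0$ matrix is invertible. The first lemma is the usual completion of squares.

\begin{lemma}\label{squares}
A matrix $X$ is admissible if and only if $q_X(x,\cdot)$ has a stationary point for every $x$. In this case
\begin{equation}\label{cs}
q_X(x,u)=x^\top\gR(X)\,x+(u+K_Xx)^\top R_X(u+K_Xx),
\end{equation}
the stationary value is $x^\top\gR(X)x$, and
\[
\Pi_X(x,u)=(\lambda,0)\iff u\in-K_Xx+\ker R_X\ \text{ and }\ \lambda=\gR(X)\,x .
\]
\end{lemma}

\begin{proof}
Stationarity means $S_X^\top x+R_Xu=0$. This is solvable for all $x$ exactly when $\ima S_X^\top\subseteq\ima R_X$, which is admissibility. Then $S_X^\top=R_XK_X$, and the remaining claims follow by substitution.
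\end{proof}

The map $\gR$ may be discontinuous where $R_X$ is singular. It is, however, continuous from above, whatever the inertia of $R_X$.

\begin{lemma}\label{above}
Let $X$ be admissible. For every $D\ge0$ of sufficiently small norm, $X+D$ is admissible and
\[
0\le\gR(X+D)-\gR(X)\le2\sum_iA_{i,X}^\top D\,A_{i,X}.
\]
\end{lemma}

\begin{proof}
Let $U_0$ and $U_1$ be basis matrices of $\ker R_X$ and $\ima R_X$, so that $R_1=U_1^\top R_XU_1$ is invertible. Substitute $u=-K_Xx+U_0u_0+U_1u_1$. By (\ref{cs}),
\[
q_{X+D}(x,u)=x^\top\gR(X)x+u_1^\top R_1u_1+\|Lx+C_0u_0+C_1u_1\|^2,
\]
where $L$ stacks the matrices $D^{1/2}A_{i,X}$ and $C_j$ stacks the matrices $D^{1/2}B_iU_j$, $i=1,\dots,p$. Let $\Theta$ be the orthogonal projector onto $(\ima C_0)^\perp$, and put $y=\Theta Lx$ and $C=\Theta C_1$.

Stationarity in $u_0$ is a least squares problem, which is always solvable and has residual $y+Cu_1$. Stationarity in $u_1$ then reads $(R_1+C^\top C)u_1=-C^\top y$. Since $\|C\|\le\|C_1\|\to0$ as $D\to0$, this is solvable for small $D$. The stationary value is
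\[
x^\top\gR(X)x+y^\top\big[I-C(R_1+C^\top C)^{-1}C^\top\big]y .
\]
For small $D$ the matrix in brackets lies between $0$ and $2I$, and $\|y\|\le\|Lx\|$.
\end{proof}

We shall use a few standard facts on the Zariski topology, see \cite[Chapters 2 and 3]{BCR}. A non-empty Zariski open subset of $\sym^n$ is irreducible, and its complement has Lebesgue measure zero. A rational map without poles is Zariski continuous, so it sends irreducible sets to irreducible sets. A proper algebraic subset of an irreducible algebraic set has smaller dimension, and an algebraic set of dimension zero is finite.

\section{CGRDE and a chain of isotropic subspaces}

For $p>1$ the extended symplectic pencil is not available, and we work instead with an operation on subspaces. Given a subspace $\gL\subseteq\real^n\times\real^n$, let $\Gamma(\gL)$ be the set of pairs $(x,\lambda)$ for which there exist $u\in\real^m$ and $\mu_1,\dots,\mu_p\in\real^n$ such that, with $z=(x,u)$,
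\begin{equation}\label{gamma}
(E_iz,\mu_i)\in\gL\quad(i=1,\dots,p),\qquad \Pi z+\sum_iE_i^\top\mu_i=(\lambda,0).
\end{equation}
Thus $\Gamma(\gL)$ is a subspace, obtained by solving a homogeneous linear system. If $\gL=\{(x,Xx):x\in\gS\}$ for some $X\in\sym^n$ and some subspace $\gS$, then (\ref{gamma}) becomes
\begin{equation}\label{gammaX}
E_iz\in\gS\quad(i=1,\dots,p),\qquad \Pi_Xz=(\lambda,0).
\end{equation}
Let $\gG(X)=\{(x,Xx):x\in\real^n\}$ be the graph of $X$. A subspace is \emph{isotropic} if the symplectic form $\omega\big((x,\lambda),(x',\lambda')\big)=x^\top\lambda'-\lambda^\top x'$ vanishes on it. Its dimension is then at most $n$.

\begin{lemma}\label{gam}
The operation $\Gamma$ preserves inclusions and maps isotropic subspaces to isotropic subspaces. If $X$ is admissible, then $\Gamma(\gG(X))=\gG(\gR(X))$.
\end{lemma}

\begin{proof}
The first claim is clear. For two solutions of (\ref{gamma}) we have $x^\top\lambda'=z^\top\Pi z'+\sum_i(E_iz)^\top\mu_i'$. Since $\Pi$ is symmetric,
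\begin{equation}\label{green}
\omega\big((x,\lambda),(x',\lambda')\big)=\sum_i\omega\big((E_iz,\mu_i),(E_iz',\mu'_i)\big),
\end{equation}
which proves the second. The third follows from (\ref{gammaX}) and Lemma~\ref{squares}.
\end{proof}

Now define
\begin{equation}\label{chain}
\gN_0=\{0\},\qquad \gN_{k+1}=\Gamma(\gN_k),\qquad
\gU_k=\{x:(x,\lambda)\in\gN_k\text{ for some }\lambda\}.
\end{equation}
By Lemma~\ref{gam} the subspaces $\gN_k$ are isotropic and increase with $k$. Let $\nu$ be the least index with $\gN_\nu=\gN_{\nu+1}$. The chain is constant from $\nu$ on, and
\begin{equation}\label{nu}
\nu\le\dim\gN_\nu\le n .
\end{equation}
Let $\gA_k=\{X\in\sym^n:\gN_k\subseteq\gG(X)\}$. Applying $\Gamma$ repeatedly to the inclusion $\gN_0\subseteq\gG(P)$, we obtain
\begin{equation}\label{inA}
X_k\in\gA_k\quad\text{for every solution of length at least }k .
\end{equation}
We say that $\gN_k$ is \emph{single-valued} if it contains no pair $(0,\lambda)$ with $\lambda\ne0$.

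\begin{lemma}\label{ext}
The set $\gA_k$ is non-empty if and only if $\gN_k$ is single-valued. In this case $\dim\gU_k=\dim\gN_k$, and $\gA_k$ is an affine space parallel to $\{\Delta\in\sym^n:\Delta\,\gU_k=\{0\}\}$.
\end{lemma}

\begin{proof}
A subspace of a graph is single-valued. Conversely, a single-valued $\gN_k$ is of the form $\{(U\xi,Y\xi)\}$ with $U^\top U=I$, and $U^\top Y$ is symmetric by isotropy. The matrix $X=YU^\top+UY^\top-UU^\top YU^\top$ is then symmetric and satisfies $XU=Y$. The other claims are immediate.
\end{proof}

Suppose that $\gN_k$ is single-valued, take $X\in\gA_k$, and put
\[
\gK_k=\{u\in\real^m:\ B_iu\in\gU_k\text{ for all }i,\ \ R_Xu=0\}.
\]
This subspace does not depend on $X$, because $XB_iu$ is the same for all $X\in\gA_k$ when $B_iu\in\gU_k$. Let the columns of $W_k$ be an orthonormal basis of $\gK_k^\perp$, and let
\[
\gO_k=\{X\in\gA_k:\det(W_k^\top R_XW_k)\ne0\}.
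\]

\begin{lemma}\label{regular}
Let $\gN_{k+1}$ be single-valued. Then every $X\in\gO_k$ is admissible, and the restriction of $\gR$ to $\gO_k$ is rational without poles. Its derivative at $X$ in a direction $\Delta$ parallel to $\gA_k$ is $\sum_iA_{i,X}^\top\Delta\,A_{i,X}$.
\end{lemma}

\begin{proof}
On $\gO_k$ we have $\ker R_X=\gK_k$ and $R_X^\dagger=W_k(W_k^\top R_XW_k)^{-1}W_k^\top$. If $u\in\gK_k$, then (\ref{gammaX}) with $z=(0,u)$ gives $(0,S_Xu)\in\gN_{k+1}$, so that $S_Xu=0$. Hence $X$ is admissible.

Write $\gR(X)=L^\top\Pi_XL$ with $L=\left[\begin{smallmatrix}I\\ -K_X\end{smallmatrix}\right]$. The lower block of $\Pi_XL$ is zero, and so is the upper block of the derivative of $L$. Therefore only the derivative of $\Pi_X$ contributes, and $E_iL=A_{i,X}$ gives the formula.
\end{proof}

For $k\ge\nu$ these objects do not depend on $k$, and we denote them by $\gN$, $\gU$, $\gA$, $\gK$, $W$ and $\gO$.

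\section{The largest subspace along which the solutions coincide}

By (\ref{inA}), all solutions coincide along $\gU_k$ at step $k$. In this section we show that they do so along no larger subspace. As the weights are indefinite, optimal costs cannot be compared. The positivity we need comes instead from differentiating with respect to $P$ in the direction of the identity.

Suppose that $\gN_k$ is single-valued, so that the same is true of $\gN_j$ for $j\le k$. Let $\gP_0=\sym^n$ and $f_0(P)=P$, and for $j<k$ define
\[
\gP_{j+1}=\{P\in\gP_j:f_j(P)\in\gO_j\},\qquad f_{j+1}=\gR\circ f_j\ \text{ on }\gP_{j+1}.
\]
By Lemma~\ref{regular} and (\ref{inA}), the set $\gP_j$ is Zariski open and $f_j:\gP_j\to\gA_j$ is rational without poles. For $P\in\gP_j$, the sequence $f_0(P),\dots,f_j(P)$ is a solution of CGRDE($\Sigma$).

\begin{lemma}\label{key}
Let $\gN_k$ be single-valued and let $0\le j\le k$. Then:
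\begin{enumerate}
\item for every $P\in\sym^n$, we have $P+sI\in\gP_j$ for all but finitely many $s\in\real$;
\item for every $P\in\gP_j$, the matrix $D_j(P)=\frac{d}{ds}f_j(P+sI)\big|_{s=0}$ is positive semidefinite and has kernel $\gU_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
Both claims hold for $j=0$. Assume that they hold for some $j<k$.

Fix $P$, and let $R(s)$ be the matrix $R_X$ at $X=f_j(P+sI)$. It is defined for all but finitely many $s$ and is rational in $s$. To prove (1) for $j+1$ it suffices to show that $\det(W_j^\top R(s)W_j)$ is not identically zero. If it were, there would be a non-zero polynomial vector $u(s)$ with values in $\gK_j^\perp$ such that $W_j^\top R(s)u(s)=0$. As $\ima R(s)\subseteq\gK_j^\perp$, this means $R(s)u(s)=0$. Differentiating and multiplying on the left by $u(s)^\top$, we find
\[
0=u(s)^\top\dot R(s)\,u(s)=\sum_i\big(B_iu(s)\big)^\top D_j(P+sI)\,\big(B_iu(s)\big).
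\]
By (2), $B_iu(s)\in\gU_j$ for all $i$. Hence $u(s)\in\gK_j\cap\gK_j^\perp=\{0\}$ for all but finitely many $s$, a contradiction.

Now let $P\in\gP_{j+1}$ and $X=f_j(P)$. Lemma~\ref{regular} gives
\begin{equation}\label{Drec}
D_{j+1}(P)=\sum_iA_{i,X}^\top D_j(P)\,A_{i,X}\ \ge0 .
\end{equation}
If $D_{j+1}(P)x=0$, then $A_{i,X}x\in\gU_j$ for all $i$. Thus $z=(x,-K_Xx)$ satisfies (\ref{gammaX}) with $\gS=\gU_j$ and $\lambda=\gR(X)x$, and so $x\in\gU_{j+1}$. Conversely, $D_{j+1}(P)$ vanishes on $\gU_{j+1}$ because $f_{j+1}$ takes values in $\gA_{j+1}$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{main}
Let $p\ge1$, let $\Pi$ be any symmetric matrix, and let $k\ge0$. The following are equivalent:
\begin{itemize}
\item[(a)] CGRDE($\Sigma$) has a solution of length $k$ for some terminal condition;
\item[(b)] $\gN_k$ is single-valued;
\item[(c)] CGRDE($\Sigma$) has a solution of length $k$ for almost every terminal condition.
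\end{itemize}
If they hold, then:
\begin{enumerate}
\item any two solutions of length $k$ satisfy $(X_k-Y_k)\,\gU_k=\{0\}$;
\item for every $P\in\sym^n$ there is $s_0$ such that, whenever $s>s'>s_0$, the solutions of length $k$ with $X_0=P+sI$ and $Y_0=P+s'I$ exist and satisfy
\[
\ker(X_k-Y_k)=\gU_k ;
\]
\item if $p=1$, the map $f_k:\gP_k\to\gA_k$ is a submersion. In particular, the set of values of $X_k$ has non-empty interior in $\gA_k$.
\end{enumerate}
\end{theorem}

\begin{proof}
The implication (a)$\Rightarrow$(b) and claim (1) follow from (\ref{inA}) and Lemma~\ref{ext}. If (b) holds, the Zariski open set $\gP_k$ is non-empty by Lemma~\ref{key}, which gives (c). Clearly (c) implies (a).

To prove (2), choose $s_0$ such that $P+sI\in\gP_k$ for all $s>s_0$. Then
\[
X_k-Y_k=\int_{s'}^{s}D_k(P+\sigma I)\,d\sigma ,
\]
and the integrand is continuous and positive semidefinite with kernel $\gU_k$.

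For (3), let $P\in\gP_k$ and $L=A_{X_0}A_{X_1}\cdots A_{X_{k-1}}$. By Lemma~\ref{regular}, the differential of $f_k$ at $P$ is $\Delta\mapsto L^\top\Delta L$. In particular $D_k(P)=L^\top L$, so that $\ker L=\gU_k$. The image of the differential therefore consists of all symmetric matrices that vanish on $\gU_k$.
\end{proof}

By (2), the subspace $\gU_k$ remains maximal if only positive definite terminal conditions are allowed. Since $\gN_k=\gN$ for $k\ge n$, and a countable union of null sets is null, we also obtain the following.

\begin{corollary}\label{forever}
If CGRDE($\Sigma$) has one solution of length $n$, or equivalently if $\gN$ is single-valued, then it has an infinite solution for almost every $P$.
\end{corollary}

The next result identifies $\gU$ when an algebraic solution happens to exist.

\begin{corollary}\label{alg}
All solutions of CGDARE($\Sigma$) belong to $\gA$, and hence coincide along $\gU$. If $X$ is one of them, then $(X_k-X)\,\gU_k=\{0\}$ for every solution of CGRDE($\Sigma$) of length at least $k$, and
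\begin{equation}\label{closedloop}
\gU_{k+1}=\{x:\ \text{there is }v\in\ker R_X\text{ with }A_{i,X}\,x+B_iv\in\gU_k\text{ for all }i\}.
\end{equation}
In particular, for $p=1$ we have $\gU_k\supseteq\ker A_X^k$ and
\begin{equation}\label{Udet}
\gU=\ker A_X^n+\sum_{j=0}^{n-1}A_X^j\,B\ker R_X .
\end{equation}
\end{corollary}

\begin{proof}
The first two claims follow from (\ref{inA}) applied to a constant solution. Formula (\ref{closedloop}) follows from (\ref{gammaX}) and Lemma~\ref{squares}. For $p=1$ it gives
\[
\gU_k=\Big\{x:\ A_X^kx\in\sum_{j<k}A_X^jB\ker R_X\Big\}.
\]
Let $\gS$ be the second summand in (\ref{Udet}), so that $\gU=\gU_n=\{x:A_X^nx\in\gS\}$. As $\gS$ is $A_X$-invariant and $A_X$ is invertible on $\ima A_X^n$, we have $\gS\cap\ima A_X^n=A_X^n\gS$. This proves (\ref{Udet}).
\end{proof}

Corollary~\ref{alg} contains Theorems 4.1(1) and 5.1 of \cite{FN}. For $\Pi\ge0$, the second summand in (\ref{Udet}) is the reachability subspace studied in \cite{FNaut}.

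\begin{remark}
The coupled Riccati equations of a Markov jump system, with modes $(A^{(a)},B^{(a)})$ and transition probabilities $\pi_{ab}$, are a special case of (\ref{grde}). One takes block diagonal $Q,S,R,P$ and the pairs
\[
\big(\sqrt{\pi_{ab}}\;e_be_a^\top\otimes A^{(a)},\ \ \sqrt{\pi_{ab}}\;e_be_a^\top\otimes B^{(a)}\big),
\]
where the $e_a$ are the canonical basis vectors. Since $P+sI$ is again block diagonal, Theorem~\ref{main}(2) shows that $\gU_k$ is maximal for these equations as well.
\end{remark}

\section{The reduced difference equation}

From now on we assume that $\gN$ is single-valued; otherwise no solution has length $\nu$. Let $r=n-\dim\gU$, and let $V\in\real^{r\times n}$ have orthonormal rows and kernel $\gU$. Choose any $X_*\in\gA$, for instance the one constructed in Lemma~\ref{ext}. Then
\[
\gA=\{X_*+V^\top\Psi V:\Psi\in\sym^r\}.
\]
With $J=\diag(V^\top,W)$ and $\hat\Pi=\Pi_{X_*}-\diag(X_*,0)$, define the reduced data $\tilde\Sigma$ by
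\[
\tilde E_i=[\,\tilde A_i\;\;\tilde B_i\,]=VE_iJ,\qquad
\tilde\Pi=\mat{\tilde Q&\tilde S\\ \tilde S^\top&\tilde R}=J^\top\hat\Pi J .
\]
Objects associated with $\tilde\Sigma$ carry a tilde.

\begin{theorem}\label{red}
Let $\gN$ be single-valued, and let $X=X_*+V^\top\Psi V$.
\begin{enumerate}
\item $X$ is admissible for $\Sigma$ if and only if $\Psi$ is admissible for $\tilde\Sigma$, and then $\gR(X)=X_*+V^\top\tilde\gR(\Psi)V$. Consequently, from step $\nu$ on, every solution has the form
\[
X_k=X_*+V^\top\Psi_kV,
\]
where $\Psi_k$ solves CGRDE($\tilde\Sigma$). The same formula is a bijection between the solutions of CGDARE($\Sigma$) and those of CGDARE($\tilde\Sigma$).
\item If a representation (\ref{rep}), with $Y$ and $F$ independent of $P$, holds for all solutions at some step $k$, then $q\ge r$. If $k<\nu$, then $q>r$.
\item Let $p=1$. Then $\Omega=\left[\begin{smallmatrix}\tilde A&\tilde B\\ \tilde S^\top&\tilde R\end{smallmatrix}\right]$ is invertible, and
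\begin{equation}\label{H}
H=\mat{I&0\\ \tilde Q&\tilde S}\Omega^{-1}\mat{I&0\\ 0&-\tilde B^\top}+\mat{0&0\\ 0&\tilde A^\top}\in\real^{2r\times2r}
\end{equation}
is symplectic. For every admissible $\Psi$, the matrices $\tilde R_\Psi$ and $\tilde A_\Psi$ are invertible, and
\begin{equation}\label{Hgraph}
VA_X=\tilde A_\Psi V,\qquad H\mat{I\\ \Psi}\tilde A_\Psi=\mat{I\\ \tilde\gR(\Psi)}.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
We begin with (1). Let
\[
\gZ=\{z\in\real^{n+m}:\ E_iz\in\gU\text{ for all }i,\ \ [\,S_{X_*}^\top\;\;R_{X_*}\,]z=0\}.
\]
By (\ref{gammaX}) and $\Gamma(\gN)=\gN$, the subspace $\gN$ consists of the pairs $(x,[\,Q_{X_*}\;\;S_{X_*}\,]z)$ with $z=(x,u)\in\gZ$. On the other hand $\gN=\{(x,X_*x):x\in\gU\}$. Hence the first components of the vectors of $\gZ$ form the subspace $\gU$, and $\hat\Pi\gZ=\{0\}$. The vectors of $\gZ$ with $x=0$ form $\{0\}\times\gK$. It follows that $\real^{n+m}=\gZ\oplus\ima J$. More precisely,
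\[
(x,u)=z_0+J(y,v),\qquad z_0\in\gZ,\quad y=Vx,\quad v=W^\top u+Lx,
\]
for a fixed matrix $L$. Both $\hat\Pi$ and the matrices $VE_i$ annihilate $\gZ$. Therefore
\begin{equation}\label{forms}
VE_i(x,u)=\tilde E_i(y,v),\qquad q_X(x,u)=x^\top X_*x+\tilde q_\Psi(y,v).
\end{equation}
For fixed $x$ the map $u\mapsto v$ is an affine surjection, so $u$ is stationary for $q_X(x,\cdot)$ exactly when $v$ is stationary for $\tilde q_\Psi(y,\cdot)$. Claim (1) now follows from Lemma~\ref{squares} and (\ref{inA}).

Under the hypothesis of (2), any two solutions satisfy $\ker F\subseteq\ker(X_k-Y_k)$. By Theorem~\ref{main}(2), $q\ge n-\dim\gU_k\ge r$, and the last inequality is strict for $k<\nu$.

Finally, let $p=1$ and suppose that $\Omega\zeta=0$. Then $z=J\zeta$ satisfies $E_1z\in\gU$ and $W^\top[\,S_{X_*}^\top\;\;R_{X_*}\,]z=0$. The vector $[\,S_{X_*}^\top\;\;R_{X_*}\,]z$ is also orthogonal to $\gK$, because $\hat\Pi$ is symmetric and annihilates $\{0\}\times\gK$. Thus $z\in\gZ\cap\ima J=\{0\}$, and $\Omega$ is invertible. For admissible $\Psi$,
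\[
\mat{I&0\\ \tilde B^\top\Psi&I}\,\Omega\,\mat{I&0\\ -\tilde K_\Psi&I}=\mat{\tilde A_\Psi&\tilde B\\ 0&\tilde R_\Psi},
\]
so $\tilde A_\Psi$ and $\tilde R_\Psi$ are invertible. The stationary point $u=-K_Xx$ must then correspond to the unique stationary point $v=-\tilde K_\Psi y$, and (\ref{forms}) gives $VA_X=\tilde A_\Psi V$.

By (\ref{H}), the equality $H(\xi,\mu)=(y,\lambda)$ holds if and only if there is $v$ such that
\[
\tilde E_1(y,v)=\xi,\qquad \tilde\Pi(y,v)+\tilde E_1^\top\mu=(\lambda,0).
\]
Identity (\ref{green}) for $\tilde\Sigma$ shows that $H$ preserves $\omega$. Taking $v=-\tilde K_\Psi y$ and $\mu=\Psi\xi$ gives the second formula in (\ref{Hgraph}).
\end{proof}

\begin{remark}
For $p=1$, equation (\ref{Hgraph}) gives the closed form
\[
\Psi_{\nu+j}=\Lambda_j\,\Xi_j^{-1},\qquad \mat{\Xi_j\\ \Lambda_j}=H^j\mat{I\\ \Psi_\nu}.
\]
This is classical for non-singular data \cite{Vau}. Here it holds for every solution, with no regularity assumption on the extended symplectic pencil.

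Moreover, if $X\in\gA$ is admissible and $x\in\gU$, the proof shows that $(x,-K_Xx)\in\gZ$. Together with $K_Xx\in\gK^\perp$, this determines $K_Xx$ independently of $X$. So the restriction of $A_X$ to $\gU$ does not depend on $X$, and (\ref{Udet}) also recovers \cite[Theorem 4.1(2)]{FN}.
\end{remark}

\begin{example}
Consider an autoregressive plant of order $n$ in which noise affects only the first $\ell$ coefficients, $1\le\ell<n$. Let $A_1$ have an arbitrary first row, ones on the subdiagonal and zeros elsewhere. Let $B_1=e_1$, $B_2=0$ and $A_2=e_1c^\top$, where $c_\ell\ne0$ and $c_j=0$ for $j>\ell$. Take $Q$ diagonal, $S=0$ and $R=0$.

Induction on (\ref{gamma}) shows that, for $k\le n-\ell$, the subspace $\gN_k$ is spanned by the pairs $(e_j,(Q_{jj}+\dots+Q_{nn})e_j)$ with $j>n-k$. At $k=n-\ell$ the condition $A_2x\in\gU_k$ stops the chain. Hence $\nu=n-\ell$ and $r=\ell$.
\end{example}

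\section{Reduction for a given terminal condition}

An LQ problem comes with one terminal condition, and a reduction adapted to it may have order smaller than $r$. For an infinite solution $(X_k)$ define
\[
\gC_j=\{x:X_kx=X_jx\text{ for all }k\ge j\},\qquad \gC=\bigcup_j\gC_j,\qquad \rho=n-\dim\gC .
\]
The subspaces $\gC_j$ increase with $j$, and $\gU\subseteq\gC_\nu$. The \emph{settling time} $\tau$ is the least $j$ such that $\gC_j=\gC$.

If (\ref{rep}) holds for all large $k$, then $\ker F\subseteq\gC$, so that $q\ge\rho$. Conversely, if $F$ has orthonormal rows and kernel $\gC$, then (\ref{rep}) holds for $k\ge\tau$ with $Y=X_\tau$. Thus $\rho$ is the smallest order to which the solution can eventually be reduced, and $\tau$ is the first step from which this is possible. We first treat the noise-free case, for which we need a transversality lemma.

\begin{lemma}\label{transv}
Let $\gE$ be a subspace of $\complex^{2r}$. For almost every $\Psi\in\sym^r$, the complexification of $\gG(\Psi)$ meets $\gE$ in a subspace of dimension $\max\{0,\dim\gE-r\}$.
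\end{lemma}

\begin{proof}
By enlarging or shrinking $\gE$, it suffices to treat the case $\dim\gE=r$. Write $\gE=\{(F_1\xi,F_2\xi):\xi\in\complex^r\}$. We must show that the polynomial $\det(F_2-\Psi F_1)$ is not zero, and for this we may use complex symmetric matrices $\Psi$. Replacing $(F_1,F_2,\Psi)$ by $(LF_1L',\,L^{-\top}F_2L',\,L^{-\top}\Psi L^{-1})$ with $L,L'$ invertible, we may assume that $F_1=\diag(I_a,0)$.

The last $r-a$ columns of $F_2$ then form a matrix $N$ of full column rank. The subspaces $\ima N$ and $\ima\left[\begin{smallmatrix}0\\ I_{r-a}\end{smallmatrix}\right]$ have equal dimension, so they have a common complement, which is of the form $\ima\left[\begin{smallmatrix}I_a\\ C\end{smallmatrix}\right]$. For $\Psi=s\left[\begin{smallmatrix}I_a&C^\top\\ C&0\end{smallmatrix}\right]$, the coefficient of $s^a$ in $\det(F_2-\Psi F_1)$ is therefore non-zero.
\end{proof}

\begin{theorem}\label{single}
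Let $p=1$, let $\Pi$ be symmetric, and let $(X_k)$ be an infinite solution of CGRDE($\Sigma$).
\begin{enumerate}
\item We have $\tau\le\nu$, and for every $j\ge\nu$
\[
\gC=\bigcap_{i=0}^{n-1}\ker\big((X_{j+1}-X_j)\,A_{X_j}^{\,i}\big).
\]
\item Let $F\in\real^{\rho\times n}$ have orthonormal rows and kernel $\gC$, and set
\[
Z=FA_{X_\nu}F^\top,\quad G=FBW,\quad R_0=W^\top R_{X_\nu}W,\quad Q_0=F(X_{\nu+1}-X_\nu)F^\top .
\]
Then $Z$ and $R_0$ are invertible, and $X_k=X_\nu+F^\top\Phi_kF$ for $k\ge\nu$, where $\Phi_\nu=0$ and
\begin{equation}\label{minimal}
\Phi_{k+1}=Q_0+Z^\top\Phi_kZ-Z^\top\Phi_kG\,(R_0+G^\top\Phi_kG)^{-1}G^\top\Phi_kZ .
\end{equation}
\item With $H$ as in (\ref{H}),
\begin{equation}\label{order}
\rho\le\min\{r,\ \rank(H-I),\ \rank(H+I)\},
\end{equation}
and equality holds for almost every terminal condition.
\end{enumerate}
\end{theorem}

\begin{proof}
For (1), note that $H\gG(\Psi_k)=\gG(\Psi_{k+1})$ by (\ref{Hgraph}). For $j\ge\nu$ let $\gI_j=\bigcap_{k\ge j}\gG(\Psi_k)$. Then $H\gI_j=\gI_{j+1}\supseteq\gI_j$, and equality holds because $H$ is invertible. Thus $\gI=\gI_j$ does not depend on $j$, and it is the largest $H$-invariant subspace of $\gG(\Psi_j)$. Moreover $\gC_j$ is the set of $x$ such that $Vx$ is the first component of a vector of $\gI$. Hence $\tau\le\nu$ and
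\begin{equation}\label{rhoI}
\rho=r-\dim\gI .
\end{equation}
Given a subspace $\gS\subseteq\real^r$, formula (\ref{Hgraph}) shows that $H$ maps $\{(y,\Psi_jy):y\in\gS\}$ onto $\{(y,\Psi_{j+1}y):y\in\tilde A_{\Psi_j}^{-1}\gS\}$. These two subspaces are equal exactly when $\gS$ is $\tilde A_{\Psi_j}$-invariant and contained in $\ker(\Psi_{j+1}-\Psi_j)$. The largest such $\gS$ is the unobservable subspace of $(\Psi_{j+1}-\Psi_j,\tilde A_{\Psi_j})$. Since
\[
(X_{j+1}-X_j)A_{X_j}^{\,i}=V^\top(\Psi_{j+1}-\Psi_j)\tilde A_{\Psi_j}^{\,i}V,
\]
the formula for $\gC$ follows.

We turn to (2). By (1), $X_k=X_\nu+F^\top\Phi_kF$ for $k\ge\nu$, and $\gC$ is $A_{X_\nu}$-invariant, so that $FA_{X_\nu}=ZF$. The map induced by $A_{X_\nu}$ on $\real^n/\gU$ is invertible by Theorem~\ref{red}(3). Hence so is the map $Z$ that it induces on $\real^n/\gC$. The matrices $R_0+G^\top\Phi_kG=W^\top R_{X_k}W=\tilde R_{\Psi_k}$ are invertible by the same theorem. Substitute $u=-K_{X_\nu}x+Wv+u_0$ with $u_0\in\gK$. From (\ref{cs}) and $B\gK\subseteq\gU\subseteq\gC$ we get
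\[
q_{X_k}(x,u)=x^\top X_{\nu+1}x+v^\top R_0v+(ZFx+Gv)^\top\Phi_k(ZFx+Gv).
\]
Taking the stationary value in $v$ yields (\ref{minimal}).

It remains to prove (3). For $\sigma=\pm1$, the subspace $\gG(\Psi_\nu)\cap\ker(H-\sigma I)$ is $H$-invariant and has dimension at least $r-\rank(H-\sigma I)$. Together with (\ref{rhoI}), this gives (\ref{order}). By Theorem~\ref{main}(3), the map $P\mapsto\Psi_\nu$ is a submersion on $\gP_\nu$, so it pulls null sets back to null sets. In view of Corollary~\ref{forever}, it is enough to compute the largest $H$-invariant subspace $\gI$ of $\gG(\Psi)$ for almost every $\Psi$.

Suppose first that $\rank(H\pm I)\ge r$ for both signs. Then the eigenspaces of $H$ at $\pm1$ have dimension at most $r$. The same holds for every other complex eigenspace, because $\omega(\xi,\xi')=\lambda^2\omega(\xi,\xi')$ for eigenvectors with eigenvalue $\lambda$, which makes the eigenspace isotropic for the bilinear extension of $\omega$. By Lemma~\ref{transv}, for almost every $\Psi$ the complexified graph contains no eigenvector of $H$. Hence $\gI=\{0\}$ and $\rho=r$.

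Suppose now that $h=\rank(H-\sigma I)<r$ for some $\sigma=\pm1$. By Lemma~\ref{transv}, almost every graph meets $\ima(H-\sigma I)$ trivially and meets $\ker(H-\sigma I)$ in dimension $r-h$. The first property forces $(H-\sigma I)\gI=\{0\}$, and the second then gives $\dim\gI=r-h$. Thus $\rho=h$, and equality holds in (\ref{order}).
\end{proof}

\begin{example}\label{walk}
Let $p=1$, $A=I_n$, $S=0$, $Q\ge0$ and $R>0$. Then $\gN=\{0\}$ and $r=n$. There are no constant directions in the classical sense, and the reductions of \cite{CA,FN} leave the order equal to $n$. With $M=BR^{-1}B^\top$ we have
\[
H(\xi,\mu)=\big(\xi+M\mu,\ \mu+Q(\xi+M\mu)\big),
\]
so that $\ker(H-I)=\ker Q\times\ker B^\top$. If $H(\xi,\mu)=-(\xi,\mu)$, then $M\mu=-2\xi$ and $Q\xi=2\mu$. This gives $\mu^\top M\mu+\xi^\top Q\xi=0$ and hence $\xi=\mu=0$. Every infinite solution therefore reduces to order at most $\min\{n,\rank B+\rank Q\}$, and almost every one to no smaller order.
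\end{example}

With noise there is no counterpart of the invertible matrix $H$, and the bound $\tau\le\nu$ fails. The following theorem describes what replaces it.

\begin{theorem}\label{settle}
Let $p\ge1$ and $n\ge2$, let $\gN$ be single-valued, and put $d=n(n+1)/2-1$.
\begin{enumerate}
\item If $\Pi\ge0$, $P\ge0$ and $\gR(P)-P$ is positive or negative semidefinite (for instance, if $P=0$), then $\tau\le n$.
\item For any symmetric $\Pi$, we have $\tau\le d$ for almost every $P$. Moreover, a polynomial equation in the entries of $X_k$ that holds for all solutions at some step $k$ holds for all solutions at every step $k\ge d$.
\item For each $n\ge2$, the bounds $n$ in (1) and $d$ in (2) are attained by data with $\Pi\ge0$.
\item There are data with $n=2$, $m=1$, $p=2$ and $\Pi\ge0$ for which $\tau$ is unbounded as $P$ ranges over the positive definite matrices.
\end{enumerate}
\end{theorem}

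\begin{proof}
\emph{Proof of (1).} Let $0\le X\le Y$ and $z=(x,-K_Yx)$. As $R_X\ge0$, formula (\ref{cs}) gives
\[
x^\top\gR(Y)x=z^\top\Pi_Yz\ \ge\ x^\top\gR(X)x+\sum_i(E_iz)^\top(Y-X)(E_iz).
\]
Hence $\gR(X)\le\gR(Y)$. Furthermore, if $\gR(X)x=\gR(Y)x$, then $(Y-X)E_iz=0$ for all $i$, so that (\ref{gamma}) holds for $\gL=\gG(X)\cap\gG(Y)$ with $\mu_i=YE_iz$ and $\lambda=\gR(Y)x$. Together with Lemma~\ref{gam}, this proves
\begin{equation}\label{meet}
\Gamma\big(\gG(X)\cap\gG(Y)\big)=\gG(\gR(X))\cap\gG(\gR(Y)).
\end{equation}
The solution $(X_k)$ is positive semidefinite and monotone. Therefore $\gG(X_j)\cap\gG(X_{j+l})=\bigcap_{k=j}^{j+l}\gG(X_k)$, and for large $l$ this subspace equals $\gM_j=\{(x,X_jx):x\in\gC_j\}$. By (\ref{meet}), $\gM_{j+1}=\Gamma(\gM_j)$. The increasing chain $(\gM_j)$ is thus constant from its first repetition on. Its terms have dimension at most $n$, so $\tau\le n$.

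\medskip
\emph{Proof of (2).} Let $\gV_k$ be the Zariski closure of the set of values $X_k$ of all solutions of length $k$. Dropping the first term of a solution leaves a solution, so $\gV_{k+1}\subseteq\gV_k$.

Let $(X_j)$ be a solution of length $k$ with $X_0=P$. By Lemma~\ref{key}, $P+sI\in\gP_k$ for small $s>0$. Applying Lemma~\ref{above} $k$ times shows that $f_k(P+sI)\to X_k$ as $s\downarrow0$. Hence $\gV_k$ is the Zariski closure of $f_k(\gP_k)$, and in particular it is irreducible.

For $k\ge\nu$ we have $f_{k+1}(\gP_{k+1})=\gR(f_k(\gP_k)\cap\gO)$. The set $f_k(\gP_k)\cap\gO$ is Zariski dense in $\gV_k\cap\gO$, on which $\gR$ is Zariski continuous. Therefore $\gV_{k+1}$ is the closure of $\gR(\gV_k\cap\gO)$, and is determined by $\gV_k$ alone. It follows that, starting from $\nu$, the sets $\gV_k$ decrease strictly up to some index $\kappa\ge\nu$ and then remain equal to a fixed set $\gV$.

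If $r=0$, then $\gA$ is a point and $\kappa=\nu\le n\le d$. If $r\ge1$, each $\gV_k$ is infinite by Theorem~\ref{main}(2), while $\dim\gV_\nu\le\dim\gA=r(r+1)/2$. Every strict inclusion lowers the dimension, and $\nu\le n-r$ by (\ref{nu}). Thus
\[
\kappa\le\nu+\frac{r(r+1)}2-1\le n+\frac{r(r-1)}2-1\le d .
\]
This proves the claim on polynomial equations.

For $l\ge1$, consider the set of $X\in\gV$ whose iterates $X,\gR(X),\dots,\gR^{l-1}(X)$ all lie in $\gO$. It is Zariski open in $\gV$, and it is non-empty because it contains $f_\kappa(\gP_{\kappa+l})$. On this set, the matrix obtained by stacking $\gR^i(X)-X$ for $i=1,\dots,l$ is rational without poles. It attains its maximal rank $c_l$ on a non-empty Zariski open subset $\gV^{(l)}$ of $\gV$.

For $j\ge\kappa$ the image of $f_j$ is dense in $\gV$, so $f_j^{-1}(\gV^{(l)})$ is a non-empty Zariski open subset of $\sym^n$. Almost every $P$ belongs to all these sets, for $j\ge\kappa$ and $l\ge1$. For such $P$, the number $\dim\gC_j=n-\max_lc_l$ is the same for all $j\ge\kappa$. Since the $\gC_j$ are nested, $\tau\le\kappa\le d$.

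\medskip
\emph{Proof of (3).} Take $\Pi=0$ and $B_i=0$, so that $\gR(X)=\sum_iA_i^\top XA_i$. If $p=1$, $A$ is a nilpotent Jordan block and $P=I$, the solution decreases and first vanishes at step $n$. Thus the bound in (1) is attained.

The traceless symmetric matrices form a space of dimension $d$. Let $\gT$ be a linear map on $\sym^n$ that annihilates $I$ and acts on this space as a single nilpotent Jordan block. Put
\[
\gL(X)=\frac{\tr X}{n}\,I+\varepsilon\,\gT(X).
\]
There is a symmetric matrix $C$ such that $x^\top\gT(yy^\top)x=(x\otimes y)^\top C(x\otimes y)$ for all $x,y$. For small $\varepsilon>0$ the matrix $I/n+\varepsilon C$ is positive definite. Factorising it, we obtain real matrices $A_1,\dots,A_{n^2}$ with
\[
x^\top\gL(yy^\top)\,x=(x\otimes y)^\top(I/n+\varepsilon C)(x\otimes y)=\sum_i(y^\top A_ix)^2 .
\]
As the matrices $yy^\top$ span $\sym^n$, these data give $\gR=\gL$. If $P^\circ$ is the traceless part of $P$, then
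\[
X_k=\frac{\tr P}{n}\,I+\varepsilon^k\,\gT^k(P^\circ).
\]
Every solution is a constant multiple of $I$ from step $d$ on. For $P$ outside a hyperplane, $X_{d-1}$ is not a multiple of $I$, and $\tau=d$. Both claims in (2) are therefore sharp.

\medskip
\emph{Proof of (4).} Let the running cost be $(x_2+u)^2$, where $x=(x_1,x_2)$, and let
\[
A_1=\mat{1&0\\0&0},\quad B_1=\mat{0\\1},\qquad A_2=\mat{0&0\\0&1},\quad B_2=\mat{0\\-1}.
\]
For $X=\left[\begin{smallmatrix}a&c\\ c&b\end{smallmatrix}\right]$ we find $Q_X=\diag(a,1+b)$, $S_X=(c,\,1-b)$ and $R_X=1+2b$. Equation (\ref{grde}) reads
\[
a_{k+1}=a_k-\frac{c_k^2}{1+2b_k},\qquad
c_{k+1}=\frac{b_k-1}{1+2b_k}\,c_k,\qquad
b_{k+1}=g(b_k)=\frac{b_k(5+b_k)}{1+2b_k}.
\]
The function $g$ is an increasing bijection of $[0,\infty)$, and $g(b)>b$ for $0<b<4$. Given $N\ge0$, choose $b_0>0$ such that $b_N=1$, and take $c_0=1$ and $a_0>1/b_0$, so that $P>0$. Then $b_k<1$ for $k<N$. Hence $c_N\ne0$, while for $k>N$ we have $c_k=0$ and $a_k=a_{N+1}$. Thus $e_1\in\gC_{N+1}\setminus\gC_N$, and $\tau>N$.
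\end{proof}

\section{Concluding remarks}

The chain (\ref{chain}) determines exactly the directions along which a constrained generalised Riccati recursion forgets its terminal condition, and the step at which it does so. It requires neither definite weights, nor a deterministic system, nor a solution of the algebraic equation. Without noise, every infinite solution reduces after at most $n$ steps to a standard equation of the least order possible in (\ref{rep}).

Two limits of these results should be noted. The maximality of $\gU$ concerns the difference equation: the solutions of the algebraic equation may coincide along a larger subspace, as they do when there is only one of them and $r>0$. Also, with noise we have found sharp bounds on the settling time, but not a formula like (\ref{order}) for the generic order of a single solution.

\end{document}
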